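# Parallel Discrete Sampling via Lattice Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Anari, Huang, Liu, Vuong, Xu, and Yu that transport-stable distributions on $\{\pm1\}^n$ can be sampled in RNC, given approximate access to their Laplace transform. Earlier proofs pass through Gaussian convolutions and a parallel sampler for continuous log-concave densities. We use a nearest-neighbor random walk on $\mathbb{Z}^n$ instead. A telescoping product gives the exact law of the walk, and a linear recursion shows that fixed-point iteration computes it in $O(\log(n/\epsilon))$ rounds, each making $O(n\log(n/\epsilon))$ oracle calls. With a shorter step, the same algorithm samples all semi-log-concave distributions in RNC.

# 1 Introduction

An algorithm for counting can usually be turned into one for sampling, by fixing coordinates one after another according to their conditional marginals [JVV86]. Each choice in this reduction waits for the previous ones. So even when counting is in NC, as it is whenever the count is a determinant [Csa76], the resulting sampler is sequential. Anari, Hu, Saberi, and Schild [Ana+21] asked for parallel samplers for several such problems, and Anari, Huang, Liu, Vuong, Xu, and Yu [Ana+23] answered many of their questions by a general reduction to *continuous* sampling. Our work is motivated by the following question:

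> Does the parallel reduction from sampling to counting need any continuous process?

We show that it does not. Let $\mu$ be a distribution on $\{\pm1\}^n$. For $w\in\mathbb{R}^n$, its Laplace transform, exponential tilt, and tilted mean are

$$Z(w)=\sum_x e^{\langle w,x\rangle}\mu(x),\qquad \tau_w\mu(x)=\frac{e^{\langle w,x\rangle}\mu(x)}{Z(w)},\qquad m(w)=\mathbb{E}_{x\sim\tau_w\mu}[x].$$

Following [Ana+23], we call $\mu$ *transport-stable* if, for some $C=O(1)$ and all $w,w'$,

$$\mathcal{W}_1(\tau_w\mu,\tau_{w'}\mu)\le C\|w-w'\|_1.$$

Here $\mathcal{W}_1$ is the least value of $\mathbb{E}\|x-x'\|_1$ over couplings $(x,x')$ of the two distributions. We call an oracle for $Z$ *$\delta$-accurate* if it returns $\log Z(w)$ within additive error $\delta$. The main theorem of [Ana+23], with the explicit bounds that our proof gives, is the following.

**Theorem 1.** *Let $\mu$ be transport-stable. Given an approximate oracle for $Z$, one can sample within total variation distance $\epsilon$ of $\mu$ in time $\log(n/\epsilon)^{O(1)}$ on $(n/\epsilon)^{O(1)}$ processors. More precisely, $O(\log(n/\epsilon))$ rounds of $O(n\log(n/\epsilon))$ oracle calls suffice, at accuracy $\Theta(\epsilon/(n\log^2(n/\epsilon)))$.*

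A weaker assumption is *semi-log-concavity*, introduced by Eldan and Shamir [ES22]: for some $\beta=O(1)$ and all $w,w'$,

$$\|m(w)-m(w')\|_2\le\beta\|w-w'\|_2.$$

Under this assumption, [Ana+23, Theorem 3] uses $(n/\epsilon)^{O(\log n)}$ processors. Anari, Chewi, and Vuong [ACV24] later reduced this number to a polynomial. One additional second-moment estimate lets us recover a polynomial bound too.

**Theorem 2.** *Let $\mu$ be semi-log-concave. Given an oracle for $Z$ of accuracy $(\epsilon/n)^{O(1)}$, one can sample within total variation distance $\epsilon$ of $\mu$ in time $\log(n/\epsilon)^{O(1)}$ on $(n/\epsilon)^{O(1)}$ processors, with $O(\log(n/\epsilon))$ rounds of oracle calls.*

The applications to determinantal point processes and Eulerian tours in [Ana+23] use these theorems as black boxes, so they carry over unchanged.

### 1.1 Discrete sampling via a walk on tilts

Fix a step length $\eta\in(0,1]$. For Theorem 1 we simply take $\eta=1$. Throughout, we set

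$$L=\log(9n/\epsilon),\qquad T=\lceil 3nL/\eta^2\rceil.$$

Our walk takes $T$ steps on the lattice $\eta\mathbb{Z}^n$, starting at the origin. From a point $w$, it picks a uniformly random standard basis vector $\mathbb{1}_i$ and moves to one of $w\pm\eta\mathbb{1}_i$, with probability proportional to the value of $Z$ there. The bias of this choice is

$$b_i(w)=\frac{Z(w+\eta\mathbb{1}_i)-Z(w-\eta\mathbb{1}_i)}{Z(w+\eta\mathbb{1}_i)+Z(w-\eta\mathbb{1}_i)}.$$

We draw all the randomness in advance, as independent uniform *seeds* $(i_t,u_t)\in[n]\times[-1,1]$ for $t=1,\dots,T$. The walk $w_0,\dots,w_T$ is then given by

$$w_t=\sum_{s=1}^{t}F_s(w_{s-1}),\qquad\text{where}\quad F_s(w)=\eta\cdot\operatorname{sign}\big(b_{i_s}(w)-u_s\big)\cdot\mathbb{1}_{i_s}.\tag{1}$$

To solve (1) in parallel, we guess the entire path and repeatedly recompute all steps from the current guess, always with the same seeds.

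**Algorithm 1:** Parallel sampling via a lattice walk

> draw the seeds $(i_1,u_1),\dots,(i_T,u_T)$
>
> $w^{(0)}_t\leftarrow 0$ for $t=0,\dots,T$
>
> **for** $r=0,\dots,R-1$ **do**
>
> $\qquad w^{(r+1)}_t\leftarrow\sum_{s=1}^{t}F_s\big(w^{(r)}_{s-1}\big)$ for $t=0,\dots,T$ in parallel
>
> **return** $\operatorname{sign}\big(w^{(R)}_T\big)\in\{\pm1\}^n$

A round consists of $2T$ simultaneous oracle calls and $n$ prefix sums of length $T$. The sums take $O(\log T)$ time on $O(nT)$ processors.

The analysis has three parts. First, for every $\mu$, the signs at the end of the walk reveal a sample.

**Lemma 3.** *The seeds can be coupled with a sample $x\sim\mu$ so that, with probability at least $1-\epsilon/3$, we have $x_i\,w_{T,i}\ge1$ for all $i\in[n]$.*

Second, small errors in the oracle rarely change anything.

**Lemma 4.** *Suppose Algorithm 1 evaluates each difference $b_{i_s}(\cdot)-u_s$ with an arbitrary additive error of at most $\delta$. Then its output agrees with that of the error-free run with probability at least $1-RT\delta$.*

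Third, the guesses converge to the walk. This is the only place where stability is used.

**Lemma 5.** *If $\mu$ is transport-stable with constant $C$ and $\eta=1$, then*

$$\mathbb{E}\big\|w^{(R)}_T-w_T\big\|_1\le 2^{-R}\,T\,e^{2CT/n}.$$

Since $T/n$ is logarithmic, a logarithmic number of rounds is enough.

### 1.2 Related work

The plan of walking in the space of tilts and rounding to signs comes from [Ana+23]. That proof has four ingredients:

1. stochastic localization [Eld13], in the form given by El Alaoui and Montanari [EM22];
2. log-concavity of Gaussian convolutions of the tilts;
3. the parallel randomized midpoint sampler of Shen and Lee [SL19];
4. a bound on the propagation of that sampler's Wasserstein error.

Anari, Chewi, and Vuong [ACV24] keep the first two ingredients. They replace the last two by a parallel Langevin algorithm, analyzed through a log-Sobolev inequality. Our proof uses none of these tools. Their result does retain advantages over ours. It is stated for the coarser oracle accuracy $O(\epsilon/\sqrt n)$, and the degree of its polynomial does not grow with $\beta$, whereas the degree in Theorem 2 does.

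Two recent works apply fixed-point (Picard) iteration directly to a discretized diffusion. Anari, Das, and Haqi [ADH26] apply it to the Euler scheme for stochastic localization, and obtain Wasserstein guarantees for $p$-spin models. Yao, Zhou, Han, Huang, and Sugiyama [Yao+26] apply it to $\tau$-leaping for masked diffusions, under a Dobrushin-type assumption. A proof of Theorem 1 along either line needs, in addition to convergence and rounding, a comparison of the discretized process with the exact one, such as the relative entropy bound of Reeves and Pfister [RP25]. Our walk is exact even at step length $1$, so there is no such comparison to make.

The closest precursor of our convergence argument is the parallel simulation of single-site dynamics by Liu and Yin [LY22]. They also iterate on a whole trajectory with fixed seeds, and Lemma 5 is an analogue of their convergence bound. Similar schemes for autoregressive sampling appear in [WH20; Son+21; AGR24]. It was noted in [Ana+23] that the result of Liu and Yin does not cover the distributions of interest, since single-site dynamics cannot even move on a slice of the hypercube. Our observation is that their method works once the single-site updates are made to the *tilt*. Every lattice point is then a valid state, and transport stability supplies the required bound on influences.

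The walk itself is a Doob transform of simple random walk. It can also be read as the evolution of a posterior under noisy observations of a hidden sample, a viewpoint developed in [EM22; Mon23]. Bach and Saremi [BS25] sample binary data from repeated observations with sign-flip noise, and Gu, Shi, and Tian [GST26] study non-Gaussian localization more generally. We observe just one random coordinate at a time, which makes each step computable from two values of $Z$.

### 1.3 Organization

Section 2 collects elementary facts. In Section 3 we prove Lemmas 3 and 4, which hold for every $\mu$. In Section 4 we prove Lemma 5 and Theorem 1. Section 5 is needed only for Theorem 2.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, set $\operatorname{sign}(0)=1$, and assume $\epsilon\le1/2$. The constant $C$ or $\beta$ is known to the algorithm, and $O(\cdot)$ may depend on it. We charge unit cost for an oracle call. The RNC bounds are unaffected if a $\delta$-accurate call takes $\log(n/\delta)^{O(1)}$ time on $(n/\delta)^{O(1)}$ processors.

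**Tilts.** For $x_i\in\{\pm1\}$ we have $e^{\pm\eta x_i}=\cosh\eta\pm x_i\sinh\eta$. Averaging over $x\sim\tau_w\mu$ gives

$$\frac{Z(w\pm\eta\mathbb{1}_i)}{Z(w)}=\cosh\eta\pm m_i(w)\sinh\eta,\qquad\text{and hence}\qquad b_i(w)=m_i(w)\tanh\eta.\tag{2}$$

**Seeds.** The notation $w^{(r)}_t$ always refers to the error-free run of Algorithm 1. By induction, $w_t$ and every $w^{(r)}_t$ are functions of the first $t$ seeds. So, although seeds are reused across rounds,

$$(i_s,u_s)\ \text{ is independent of }\ \big(w_{s-1},\,w^{(r)}_{s-1}\big)\quad\text{for all } r,s.\tag{3}$$

## 3 Algorithmic framework

*Proof of Lemma 3.* By (2), the walk at $w$ takes the step $v=\pm\eta\mathbb{1}_i$ with probability

$$\frac{1\pm b_i(w)}{2n}=\frac{1}{2n\cosh\eta}\cdot\frac{Z(w+v)}{Z(w)}.$$

Given the seeds, draw $x\sim\tau_{w_T}\mu$. The ratios above telescope and $Z(0)=1$, so the joint probability of the steps $v_1,\dots,v_T$ and the point $x$ is

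$$\frac{Z(w_T)}{(2n\cosh\eta)^T}\cdot\frac{e^{\langle w_T,x\rangle}\mu(x)}{Z(w_T)}=\mu(x)\prod_{t=1}^{T}\frac{e^{\langle v_t,x\rangle}}{2n\cosh\eta}.$$

Each factor in the product sums to $1$ over the $2n$ possible values of $v_t$. Thus $x\sim\mu$, and given $x$ the steps are independent, with these factors as their laws. In particular,

$$\mathbb{E}\big[e^{-x_iv_{t,i}}\mid x\big]=1-\frac1n+\frac{1}{n\cosh\eta}\le1-\frac{\eta^2}{3n},$$

where we used $\cosh\eta\ge1+\eta^2/2$ and $\eta\le1$. Markov's inequality now gives

$$\mathbb{P}[x_i\,w_{T,i}<1]\le e\cdot\mathbb{E}\big[e^{-x_iw_{T,i}}\big]\le e^{1-\eta^2T/(3n)}\le e^{1-L}\le\frac{\epsilon}{3n}.$$

A union bound over $i$ finishes the proof. □

*Proof of Lemma 4.* The error-free run makes $RT$ comparisons, each between some $u_s$ and a threshold $b_{i_s}(w^{(r)}_{s-1})$. By (3), the threshold is independent of $u_s$, so the two are within $\delta$ of each other with probability at most $\delta$. With probability at least $1-RT\delta$, none of the comparisons is this close. In that case, by induction on $r$, the errors change no sign and the two runs have the same iterates. □

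*Remark 6.* A $(\delta/2)$-accurate oracle is enough for Lemma 4. Indeed,

$$b_i(w)=\tanh\Big(\tfrac12\log Z(w+\eta\mathbb{1}_i)-\tfrac12\log Z(w-\eta\mathbb{1}_i)\Big)$$

and $\tanh$ is $1$-Lipschitz, so the oracle contributes error at most $\delta/2$. The remaining $\delta/2$ lets us round $b_i(w)$ and $u_s$ to $O(\log(1/\delta))$ bits. To draw $i_s$ from fair bits as well, pad $n$ to a power of two with coordinates fixed to $+1$, which preserves both stability assumptions.

## 4 Transport stability

*Proof of Lemma 5.* Fix $w,w'$. Any coupling $(x,x')$ of their tilts has $m(w)-m(w')=\mathbb{E}[x-x']$, so

$$\|m(w)-m(w')\|_1\le\mathcal{W}_1(\tau_w\mu,\tau_{w'}\mu)\le C\|w-w'\|_1.\tag{4}$$

Given $i_s=i$, the steps $F_s(w)$ and $F_s(w')$ differ only when $u_s$ falls between $b_i(w)$ and $b_i(w')$. This has probability $|b_i(w)-b_i(w')|/2$, and the two steps are then at distance $2$. Put $a=C/n$. Averaging over $i$ and using (2) and (4), we get

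$$\mathbb{E}\|F_s(w)-F_s(w')\|_1=\frac{\tanh 1}{n}\,\|m(w)-m(w')\|_1\le a\|w-w'\|_1.\tag{5}$$

Now let $D^{(r)}_t=\mathbb{E}\|w^{(r)}_t-w_t\|_1$. Subtracting (1) from the update in Algorithm 1 gives

$$w^{(r+1)}_t-w_t=\sum_{s=1}^{t}\Big(F_s\big(w^{(r)}_{s-1}\big)-F_s(w_{s-1})\Big).\tag{6}$$

By (3), we may apply (5) to each summand, so

$$D^{(r+1)}_t\le a\sum_{s=0}^{t-1}D^{(r)}_s.$$

We have $D^{(0)}_t\le T$ and $a\sum_{s=0}^{t-1}(1+2a)^s\le\frac12(1+2a)^t$. Induction on $r$ therefore gives

$$D^{(r)}_t\le2^{-r}\,T\,(1+2a)^t.$$

Take $r=R$ and $t=T$, and use $1+2a\le e^{2a}$. □

*Proof of Theorem 1.* Take $\eta=1$, so that $T=O(n\log(n/\epsilon))$, and set

$$R=\big\lceil 3CT/n+\log_2(3T/\epsilon)\big\rceil=O(\log(n/\epsilon)),\qquad\delta=\frac{\epsilon}{3RT}.$$

Run Algorithm 1 with a $(\delta/2)$-accurate oracle. Since $e^2<2^3$, Lemma 5 gives $\mathbb{E}\|w^{(R)}_T-w_T\|_1\le\epsilon/3$. Each of the following events thus fails with probability at most $\epsilon/3$:

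- $x_i\,w_{T,i}\ge1$ for all $i$, where $x\sim\mu$ is given by Lemma 3;
- $\|w^{(R)}_T-w_T\|_\infty<1$, by Markov's inequality;
- the output is $\operatorname{sign}(w^{(R)}_T)$, by Lemma 4 and Remark 6.

When all three hold, the output equals $x$. Its law is therefore within total variation distance $\epsilon$ of $\mu$. The algorithm runs $R$ rounds of $2T$ oracle calls and $n$ prefix sums, which gives the stated bounds. □

The proof used transport stability only through (4). So Theorem 1 holds whenever the tilted mean is $O(1)$-Lipschitz in $\ell_1$.

## 5 Semi-log-concavity

When the mean is Lipschitz only in $\ell_2$, we split the sum in (6) into a drift and a martingale. The drift obeys the same recursion as before, and short steps make the martingale negligible.

**Lemma 7.** *If $\mu$ is semi-log-concave with constant $\beta$, then for every $\eta\in(0,1]$,*

$$\mathbb{E}\big\|w^{(R)}_T-w_T\big\|_2\le\big(4\sqrt{\eta nL}+2^{-R}\,T\big)\,e^{8\beta L}.$$

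*Proof.* Put $a=\beta\eta^2/n$, $\sigma=2\sqrt{\eta^3T}$, and $D^{(r)}_t=\mathbb{E}\|w^{(r)}_t-w_t\|_2$. Fix $r$. Let $\Delta_s$ be the $s$-th summand in (6), an identity valid for every $\eta$, and let $\bar\Delta_s$ be its conditional expectation given the first $s-1$ seeds.

For fixed $w$, (2) gives $\mathbb{E}[F_s(w)]=\frac{\eta\tanh\eta}{n}\,m(w)$. Both $w^{(r)}_{s-1}$ and $w_{s-1}$ are determined by the first $s-1$ seeds, and $\tanh\eta\le\eta$, so

$$\|\bar\Delta_s\|_2\le a\,\big\|w^{(r)}_{s-1}-w_{s-1}\big\|_2.$$

By (2), all thresholds lie in $[-\eta,\eta]$. Hence $\Delta_s=0$ unless $|u_s|\le\eta$, an event of probability $\eta$. Since $\|\Delta_s\|_2\le2\eta$, it follows that $\mathbb{E}\|\Delta_s\|_2^2\le4\eta^3$. The martingale differences $\Delta_s-\bar\Delta_s$ are orthogonal, so for $t\le T$,

$$\mathbb{E}\Big\|\sum_{s=1}^{t}(\Delta_s-\bar\Delta_s)\Big\|_2^2=\sum_{s=1}^{t}\mathbb{E}\|\Delta_s-\bar\Delta_s\|_2^2\le\sum_{s=1}^{t}\mathbb{E}\|\Delta_s\|_2^2\le\sigma^2.$$

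Applying the triangle and Cauchy–Schwarz inequalities to (6), we obtain

$$D^{(r+1)}_t\le\sigma+a\sum_{s=0}^{t-1}D^{(r)}_s.$$

We claim that $D^{(r)}_t\le(\sigma+2^{-r}T)(1+2a)^t$. This holds for $r=0$ because $D^{(0)}_t\le T$. If it holds for $r$, then

$$D^{(r+1)}_t\le\sigma+\tfrac12(\sigma+2^{-r}T)\big((1+2a)^t-1\big)\le(\sigma+2^{-r-1}T)(1+2a)^t.$$

Finally, $T\le4nL/\eta^2$ gives $\sigma\le4\sqrt{\eta nL}$ and $(1+2a)^T\le e^{8\beta L}$. □

*Proof of Theorem 2.* Let $\gamma=\epsilon e^{-8\beta L}/6$, and let $\eta$ be the largest power of $1/2$ not exceeding $\gamma^2/(16nL)$. Set $R=\lceil\log_2(T/\gamma)\rceil$ and $\delta=\epsilon/(3RT)$. Lemma 7 gives

$$\mathbb{E}\big\|w^{(R)}_T-w_T\big\|_2\le2\gamma\,e^{8\beta L}=\epsilon/3.$$

With a $(\delta/2)$-accurate oracle, the three events in the proof of Theorem 1 again fail with probability at most $\epsilon/3$ each. So the output is within total variation distance $\epsilon$ of $\mu$. The quantities $1/\eta$, $T$, and $1/\delta$ are all $(n/\epsilon)^{O(1+\beta)}$, and $R=O((1+\beta)\log(n/\epsilon))$. This gives the stated bounds on time, processors, and accuracy. □

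## References

[ACV24] Nima Anari, Sinho Chewi, and Thuy-Duong Vuong. "Fast parallel sampling under isoperimetry". In: *COLT*. PMLR 247, 2024, pp. 161–185. arXiv: 2401.09016.

[ADH26] Nima Anari, Aniket Das, and Alireza Haqi. *Parallel Sampling from the Ising $p$-Spin Model*. 2026. arXiv: 2607.12348.

[AGR24] Nima Anari, Ruiquan Gao, and Aviad Rubinstein. "Parallel Sampling via Counting". In: *STOC*. 2024. arXiv: 2408.09442.

[Ana+21] Nima Anari, Nathan Hu, Amin Saberi, and Aaron Schild. "Sampling arborescences in parallel". In: *ITCS*. 2021, Art. No. 83.

[Ana+23] Nima Anari, Yizhi Huang, Tianyu Liu, Thuy-Duong Vuong, Brian Xu, and Katherine Yu. "Parallel Discrete Sampling via Continuous Walks". In: *STOC*. 2023, pp. 103–116.

[BS25] Francis Bach and Saeed Saremi. *Sampling Binary Data by Denoising through Score Functions*. 2025. arXiv: 2502.00557.

[Csa76] L. Csanky. "Fast parallel matrix inversion algorithms". In: *SIAM J. Comput.* 5.4 (1976), pp. 618–623.

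[Eld13] Ronen Eldan. "Thin shell implies spectral gap up to polylog via a stochastic localization scheme". In: *Geom. Funct. Anal.* 23.2 (2013), pp. 532–569.

[EM22] Ahmed El Alaoui and Andrea Montanari. "An information-theoretic view of stochastic localization". In: *IEEE Trans. Inform. Theory* 68.11 (2022), pp. 7423–7426.

[ES22] Ronen Eldan and Omer Shamir. "Log concavity and concentration of Lipschitz functions on the Boolean hypercube". In: *J. Funct. Anal.* 282.8 (2022), Paper No. 109392.

[GST26] Anming Gu, Bobby Shi, and Kevin Tian. *Functional Stochastic Localization*. 2026. arXiv: 2602.03999.

[JVV86] Mark R. Jerrum, Leslie G. Valiant, and Vijay V. Vazirani. "Random generation of combinatorial structures from a uniform distribution". In: *Theoret. Comput. Sci.* 43.2-3 (1986), pp. 169–188.

[LY22] Hongyang Liu and Yitong Yin. "Simple parallel algorithms for single-site dynamics". In: *STOC*. 2022, pp. 1431–1444. arXiv: 2111.04044.

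[Mon23] Andrea Montanari. *Sampling, Diffusions, and Stochastic Localization*. 2023. arXiv: 2305.10690.

[RP25] Galen Reeves and Henry D. Pfister. *Information-Theoretic Proofs for Diffusion Sampling*. 2025. arXiv: 2502.02305.

[SL19] Ruoqi Shen and Yin Tat Lee. "The Randomized Midpoint Method for Log-Concave Sampling". In: *NeurIPS*. 2019.

[Son+21] Yang Song, Chenlin Meng, Renjie Liao, and Stefano Ermon. "Accelerating Feedforward Computation via Parallel Nonlinear Equation Solving". In: *ICML*. 2021. arXiv: 2002.03629.

[WH20] Auke Wiggers and Emiel Hoogeboom. "Predictive Sampling with Forecasting Autoregressive Models". In: *ICML*. 2020. arXiv: 2002.09928.

[Yao+26] Yu Yao, Huanjian Zhou, Andi Han, Wei Huang, and Masashi Sugiyama. *Accelerating Discrete Diffusion Models with Parallel-In-Time Sampling*. 2026. arXiv: 2607.00773.
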